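# The price of depth in recovering causal diffusion mechanisms from steady-state observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary distribution of a diffusion determines its drift when the diffusivity and an acyclic causal graph are known. Schwank and Drton, who proved this, estimate the drift at a node of depth $\ell$ at a rate of about $n^{-1/(6\cdot3^\ell)}$, without lower bounds on the diffusivity or the density. They leave open whether the loss with depth is necessary. We show that at this level of generality it is, and we determine its size. For $s$-Hölder drifts with $s\ge1$, the worst minimax exponent over graphs of bounded in-degree is of order $\beta^{-\ell}$, where $\beta=\min\{2,1+2/s\}$. The required sample size is therefore doubly exponential in the depth. The base $\beta$ is unchanged if the diffusivity must be a constant multiple of the identity. The lower bound uses a chain of gears whose steady state barely reveals whether it is turning. The upper bound uses Khovanskii's theory of Pfaffian functions to limit how fast an acyclic system can keep moving.

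**Keywords:** stationary diffusion, causal graph, minimax lower bound, error propagation, Pfaffian function.

## 1. Introduction

Suppose that $n$ independent copies of a $d$-variate system are each measured once, after they have settled into equilibrium. The system follows
$$
\mathrm d\mathbf x(t)=\mathbf b(\mathbf x(t))\,\mathrm dt+\boldsymbol\Sigma(\mathbf x(t))\,\mathrm d\mathbf w(t),
$$
so the data $\mathbf x_1,\dots,\mathbf x_n$ are an i.i.d. sample from a stationary density $p$. The diffusivity $\mathbf D=\boldsymbol\Sigma\boldsymbol\Sigma^T$ is known. So is a directed acyclic graph (DAG) that lists the variables on which each drift component $b_i$ may depend. The task is to learn $\mathbf b$.

Schwank and Drton (2026a) proved that $p$ identifies $\mathbf b$ and estimated the components one after another along the causal order. Their risk bound asks only that the diffusivity be bounded above, so it covers weak and multiplicative noise. However, its exponent is divided by three in every generation. They note that no lower bounds are known, and they suspect that their bound on the inherited error is too conservative.

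Our first result is that no estimator avoids a geometric loss. Put
$$
\beta:=2\wedge(1+2/s).
$$
For every $\ell\ge3$ we construct a DAG of in-degree five on which an $s$-Hölder drift component of depth $\ell$ cannot be estimated faster than $n^{-41\beta^{3-\ell}}$. The examples have constant diagonal diffusivity, polynomially small in $n$. A variant has diffusivity $\sigma^2\mathbf I$ and the same base $\beta$.

Our second result is an estimator whose exponent is at least a constant times $\beta^{-\ell}$, for every DAG and every bounded diffusivity. The constant depends only on the smoothness and the in-degree. Thus the base $3$ can be lowered to $\beta$ and no further. Raising the smoothness from one to two derivatives leaves the base at $2$. Beyond that, the base decreases to $1$ without reaching it.

**Notation.** Every node of a DAG $\mathcal D$ has a self-loop. We write $\mathrm{pa}(i)$ for the proper parents of $i$ and $\mathrm{Pa}(i)=\mathrm{pa}(i)\cup\{i\}$. The depth $d_i$ is the number of edges in a longest directed path to $i$ without self-loops. A field $\mathbf b$ is *$\mathcal D$-structured* if each $b_i$ depends only on $\mathbf x_{\mathrm{Pa}(i)}$. For $r=\lceil s\rceil-1$, the norm $\|\cdot\|_{C^s}$ is the maximum of the sup norms of the partial derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$. In particular, $s=1$ means bounded and Lipschitz. The positive constants $C$ and $\kappa$ may change between occurrences and depend only on $s$ and the graph.

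## 2. Related literature

Dettling et al. (2023) characterized the graphs on which linear drifts are identifiable. Schwank and Drton (2026a) treated nonlinear drifts on DAGs, and Schwank and Drton (2026b) allow cycles of length at least three under a concavity condition on $p$. Kernel losses for fitting stationary diffusions were proposed by Lorch et al. (2024) and Bleile et al. (2026). To our knowledge, the rate in Section 4.5 of Schwank and Drton (2026a) is the best available for the present problem. Minimax rates are known for the related tasks of estimating a score (Wibisono et al., 2024) and a density-dependent drift coefficient (Belomestny and Morozova, 2026). Neither task involves a causal order.

Our proofs borrow several ideas. Conjugating a slow motion by rapidly oscillating changes of coordinates goes back to Anosov and Katok (1970). Adding a drift that transports a prescribed family of densities is the escorting device of Vaikuntanathan and Jarzynski (2008). Replacing a smooth map by Taylor polynomials in order to use algebraic finiteness is the method of Yomdin (1987); we combine it with the theorem of Khovanskii (1991). The duality between time averages and auxiliary functions is described by Tobasco et al. (2018). Our selection from a finite net follows Yatracos (1985).

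## 3. Minimax risk

### 3.1. The model class

Let $\mathbf D$ be measurable with $0\preceq\mathbf D(\mathbf x)\preceq\mathbf I$. Stationarity is expressed by the weak Fokker–Planck equation
$$
\int\Big(\mathbf b^T\nabla\varphi+\tfrac12\langle\mathbf D,\nabla^2\varphi\rangle_F\Big)\,\mathrm dp=0\qquad\text{for all }\varphi\in C_0^\infty(\mathbb R^d).\tag{1}
$$

**Definition 3.1.** For $s\ge1$, let $\mathcal P(\mathcal D,s,\mathbf D)$ consist of all pairs of a $\mathcal D$-structured drift $\mathbf b$ and a probability density $p$ that satisfy (1) and
$$
\|b_j\|_{C^s}\le1,\qquad\int e^{|x_j|}\,\mathrm dp\le2\qquad(j\le d).
$$
The minimax risk at node $i$ is
$$
\mathcal R_n(\mathcal D,i,s):=\sup_{\mathbf D}\ \inf_{\hat b_i}\ \sup_{(\mathbf b,p)\in\mathcal P(\mathcal D,s,\mathbf D)}\mathrm E\,\|\hat b_i-b_i\|_{L^2(p)}.
$$
We write $\mathcal R_n^{\mathrm{iso}}$ when $\mathbf D$ ranges only over the constant matrices $\sigma^2\mathbf I$ with $0<\sigma\le1$.

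In both cases the estimator may use $\mathcal D$, $s$ and $\mathbf D$.

### 3.2. Main results

**Theorem 3.2 (Lower bound).** Let $s\ge1$.

(a) For every $\ell\ge3$ there is a DAG with $\max_j|\mathrm{Pa}(j)|\le6$ and a node $i$ of depth $\ell$ such that
$$
\mathcal R_n(\mathcal D,i,s)\ge n^{-41\beta^{3-\ell}}\quad\text{for all large }n.
$$
Constant, diagonal, positive definite diffusivities suffice for this bound.

(b) For every $\ell\ge100$ there is a DAG with $\max_j|\mathrm{Pa}(j)|\le6$ and a node $i$ of depth $\ell$ such that
$$
\mathcal R^{\mathrm{iso}}_n(\mathcal D,i,s)\ge n^{-41\beta^{\,9+8\sqrt\ell-\ell}}\quad\text{for all large }n.
$$

**Theorem 3.3 (Upper bound).** Let $s\ge1$, let $\mathcal D$ be any DAG with $\max_j|\mathrm{Pa}(j)|\le k$, and let $i$ have depth $\ell\ge1$. For $n\ge3$,
$$
\mathcal R_n(\mathcal D,i,s)\le C(\log n)^s\,n^{-\frac{s}{2(6s+k)r_\ell}},\qquad r_\ell:=\max_{1\le j\le\ell}j\beta^{\ell-j}.
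$$

Bernoulli's inequality gives $\beta^{j-1}\ge j(\beta-1)$, so $r_\ell\le(1\vee\frac s2)\beta^{\ell-1}$. The two theorems therefore combine as follows.

**Corollary 3.4.** Fix $s\ge1$ and $k\ge6$. Let $\gamma_\ell$ be the infimum of $\liminf_n\log(1/\mathcal R_n)/\log n$ over all DAGs with $\max_j|\mathrm{Pa}(j)|\le k$ and all nodes of depth $\ell$. Then
$$
\frac{\beta^{1-\ell}}{2(6s+k)}\le\gamma_\ell\le41\,\beta^{3-\ell}\qquad(\ell\ge3).
$$
The exponent defined in the same way from $\mathcal R_n^{\mathrm{iso}}$ satisfies $(\gamma_\ell^{\mathrm{iso}})^{1/\ell}\to1/\beta$.

### 3.3. Comparison with the kernel estimator

Let $s>k/2+1$ be an integer, and take the Matérn kernels whose Hilbert spaces are the Sobolev spaces of order $s$. Cutting $b_j$ off at radius $\log(1/\lambda)$ shows that its Tikhonov approximation error is $O(\sqrt\lambda\log^{k/2}(1/\lambda))$, uniformly over our class. Hence the rate result in Section 4.5 of Schwank and Drton (2026a) applies whenever $p$ is bounded, as it is in our examples. It gives exponents approaching $1/(6\cdot3^\ell)$, with constants that involve no lower bound on $\mathbf D$. Theorem 3.2 thus limits every possible improvement of that guarantee.

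In the same range of $s$, the exponent in Theorem 3.3 exceeds $1/(8\cdot2^\ell)$, because $k<2s$ and $r_\ell\le2^{\ell-1}$. It is therefore better at every depth $\ell\ge1$. Moreover, $r_\ell=\ell$ once $s\ge2(\ell-1)$. For drifts with bounded derivatives of all orders, every exponent below $1/(12\ell)$ is attainable.

## 4. Two mechanisms with almost the same steady state

### 4.1. Idea and setup

Let a coordinate $c$ move at a small speed $v$, and let $\Gamma$ be periodic. A child that follows $\Gamma(Nc)$ moves $N$ times faster. Its drift would be $vN\Gamma'(Nc)$, whose $C^s$ norm is of order $vN^{s+1}$.

Self-loops allow a cheaper transmission. Give $c$ a twin $u$ of the same depth, located at $c+vN\Gamma'(Nc)$. The child's drift is then the linear function $u-c$. The twin has velocity $v+v^2N^2\Gamma''(Nc)$, which is a function of $u$ with $C^s$ norm of order $v^2N^{s+2}$. For $s\ge2$ we can afford $N\asymp v^{-2/(s+2)}$, and one generation turns the speed $v$ into $v^{1/\beta}$.

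We stack such gears. If the slowest gear has a random position and moves very little, the joint law of all gears hardly changes, although the last one turns quickly. An upstream clock occasionally dismantles the gears and reassembles them at a fresh random position. In between, the gears turn under one hypothesis and stand still under the other.

Throughout this section, fix $s\ge2$ and integers $J\ge1$, $B\ge2$, $m\ge1$, on which constants may depend. Let $\tau\to\infty$ and put $R=(\log\tau)^{2/3}$. Choose a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$.

Also choose a smooth $20$-periodic curve $\boldsymbol\Gamma=(\Gamma_1,\Gamma_2)$ that vanishes near $0$. Once per period it traverses the boundary of $[0,6]\times[0,1]$ in the order up, right, down, left, in such a way that
$$
\Gamma_1\in[\tfrac12,5]\quad\Longrightarrow\quad(\Gamma_2,\Gamma_1',\Gamma_2')\in\{(1,1,0),\,(0,-1,0)\}.\tag{2}
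$$

### 4.2. The gears

We name nodes by their variables. Layer $0$ consists of one node $c_0$, and we set $g_0:=1$ as a constant. Layer $j\in\{1,\dots,J\}$ consists of a position $c_j$, a gate $g_j$ and two twins $u_{j1},u_{j2}$. The vector $\mathbf z$ collects all layers.

*Scales.* For $j\ge1$, let $j'\in\{1,\dots,B\}$ be congruent to $j$ modulo $B$. Call layer $j$ *direct* if $j'\in\{1,B\}$ and *geared* otherwise. Define the widths
$$
w_0=1,\qquad w_j=\tau^{-2(B+1-j')}.
$$
Geared layers gain speed, but each must be wider than its predecessor. Two consecutive direct layers let the widths start over, which is needed only for isotropic noise.

Put $v_0=\tau^{-2}$ and $v_{j+1}=N_jv_j$. If layer $j+1$ exists and is geared, let $N_j$ be the largest multiple of $20$ not exceeding
$$
\kappa_0\big(\tau^{1/s}\wedge v_j^{-2/(s+2)}\big),
$$
where $\kappa_0\in(0,1]$ satisfies $\kappa_0^2\|\boldsymbol\Gamma''\|_\infty\le\frac1{10}$. Otherwise let $N_j=20$.

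*Shapes.* Define the smooth functions
$$
\boldsymbol\Lambda_j(c)=\boldsymbol\Gamma(N_jc)\,1_{[1,2]}(c),\qquad\boldsymbol\psi_j=(\psi_{j1},\psi_{j2})=v_j\boldsymbol\Lambda_j'.
$$
Since $v_j\to0$ and $s\ge2$, we have $|\psi_{j\mu}'|\le\frac1{10}$ for large $\tau$. Hence $F_{j\mu}=\mathrm{id}+\psi_{j\mu}$ is a diffeomorphism of $\mathbb R$ that equals the identity outside $(1,2)$. Set
$$
\varepsilon_{j\mu}(u)=\psi_{j\mu}'\big(F_{j\mu}^{-1}(u)\big)-\psi_{j\mu}'\big(F_{j\mu}^{-1}(u-2)\big),\qquad K^\pm_{j\mu}(u)=\int_0^u\frac{\mathrm d\xi}{1\pm\varepsilon_{j\mu}(\xi)}.
$$
We drop the indices when they are clear. The function $\varepsilon$ is supported in $(1,2)\cup(3,4)$, and its second part is a negated copy of the first. Consequently,
$$
\begin{aligned}
&K^\pm=\mathrm{id}\ \text{ on }(-\infty,1],&&K^+=F^{-1}\ \text{ on }(-\infty,3],\\
&K^+=K^-\ \text{ on }[4,\infty),&&|K^\pm-\mathrm{id}|\le\tfrac29.
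\end{aligned}\tag{3}
$$

*The velocity field.* For $j\ge1$, the intended position and velocity of $(c_j,g_j)$ are
$$
\mathbf G_j=\theta(g_{j-1})\boldsymbol\Lambda_{j-1}(c_{j-1}),\qquad\bar{\mathbf P}_j=\theta(g_{j-1})\boldsymbol\psi_{j-1}(c_{j-1}).
$$
A direct layer uses $\mathbf P_j=\bar{\mathbf P}_j$. A geared layer reads its velocity from the twins:
$$
P_{j\mu}=\theta(g_{j-1})\,\theta(3-c_{j-1})\,(u_{j-1,\mu}-c_{j-1}),\qquad\mu=1,2.
$$
Define the field $\mathbf h(\mathbf z)$ by
$$
h_{c_0}=v_0,\qquad h_{c_j}=P_{j1},\qquad h_{g_j}=P_{j2},\qquad h_{u_{j\mu}}=P_{j1}+v_j\varepsilon_{j\mu}(u_{j\mu}).
$$

*The density.* Define offsets by $Z_{c_0}=c_0$, $Z_{c_j}=c_j-G_{j1}$, $Z_{g_j}=g_j-G_{j2}$ and
$$
Z_{u_{j\mu}}=G_{j2}K^+_{j\mu}(u_{j\mu})+(1-G_{j2})K^-_{j\mu}(u_{j\mu})-G_{j1}.
$$
The map $\mathbf z\mapsto\mathbf Z$ is a triangular diffeomorphism with $\frac{10}{11}\le\partial_iZ_i\le\frac{10}9$. Let $f$ be the density of $\mathbf z$ under which the offsets are independent and $Z_i\sim N(0,w_j^2)$ for each node $i$ of layer $j$.

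**Lemma 4.1.** Let $J_*$ be the number of geared layers. For large $\tau$:

1. $v_J\ge\kappa\,\tau^{-2e^3\beta^{-J_*}}$.
2. The $C^s$ norm of each $h_i$ on $\{\|\mathbf z\|_\infty\le R+4\}$ is $O(R)$. For each $r\ge0$, the derivatives of order $r$ of $Z_i-z_i$ and of $\partial_iZ_i$ are uniformly $O(\tau^{r/s})$.
3. $\int|\nabla\cdot(\mathbf hf)|\,\mathrm d\mathbf z\le\tau^{-2+o(1)}$.
4. Under $f$, the event $|h_{c_J}|\ge v_J/2$ has probability at least $\kappa$.

### 4.3. The clock

Add a path $a_1\to\dots\to a_m\to y$ with drifts
$$
\tilde b_{a_1}=-a_1/\tau,\qquad\tilde b_{a_r}=a_{r-1}-a_r/\tau\quad(2\le r\le m),\qquad\tilde b_y=(a_m-y)/\tau.
$$
The full state is $\mathbf x=(\mathbf a,y,\mathbf z)$. We take $\mathbf D=2\,\mathrm{diag}(\sigma_i^2)$, where
$$
\sigma_{a_1}=\tau^{1/2-m},\qquad\sigma_i=\sigma:=\tau^{1/2-m}\wedge\tau^{-6B}\quad\text{for all other nodes}.
$$
The noise is isotropic if $m\ge6B+1$. Let $\pi(\mathbf a,y)$ be the Gaussian stationary density of this linear clock.

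As $y$ rises from $0$ to $1$, we inflate the layers from width $\sigma$ to their widths $w_j$. As $y$ rises from $j$ to $j+1$, we move layer $j\ge1$ into position. To do so, define for each node $i$ of layer $j$
$$
S_j(y)=\sigma^{1-\theta(y)}w_j^{\theta(y)},\qquad U_i(y,\mathbf z)=\frac{z_i+\theta(y-j)(Z_i-z_i)}{S_j(y)},\qquad V_i=-\frac{\partial_yU_i}{\partial_iU_i}.
$$
Let $f_y$ be the density of $\mathbf z$ under which $\mathbf U(y,\mathbf z)$ is standard Gaussian. Then $f_y=f$ for $y\ge J+1$. The approximate steady state under both hypotheses will be
$$
q(\mathbf x)=\pi(\mathbf a,y)\,f_y(\mathbf z).
$$

For $\nu\in\{0,1\}$, let $\tilde{\mathbf b}^\nu$ have the clock components above and, for $i$ in layer $j$,
$$
\tilde b_i^\nu=\tilde b_yV_i-\frac{\sigma^2z_i}{S_j(y)^2}+\nu\,\theta(y-J-1)\,h_i.\tag{4}
$$
This field is structured according to the following DAG. The node $c_0$ has proper parents $a_m$ and $y$. A node of layer $j\ge1$ has proper parents $a_m,y,c_{j-1}$ and, if $j\ge2$, also $g_{j-1}$ and one twin of layer $j-1$. Thus $|\mathrm{Pa}(i)|\le6$, and $c_J$ has depth $m+1+J$.

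Finally, we make the drifts bounded and confining:
$$
b_i^\nu=\tilde b_i^\nu\prod_{l\in\mathrm{Pa}(i)}\theta(R+4-|x_l|)\;-\;M\,\mathrm{sign}(x_i)\,\theta(|x_i|-R).\tag{5}
$$
Here $M$ is one plus the largest sup norm of the first term, over all $i$ and $\nu$. Write $\mathcal L_\nu^*q=\sum_i\sigma_i^2\partial_i^2q-\nabla\cdot(\mathbf b^\nu q)$.

**Lemma 4.2.** For $\nu\in\{0,1\}$, we have $\max_i\|b_i^\nu\|_{C^s}\le\tau^{o(1)}$ and $\|\mathcal L_\nu^*q\|_{L^1}\le\tau^{-2+o(1)}$.

Both diffusions forget their initial state in time $\tau^{1+o(1)}$. This turns the approximate solution $q$ into a statement about exact steady states.

**Lemma 4.3.** The diffusion with drift $\mathbf b^\nu$ and diffusivity $\mathbf D$ has a smooth, positive, bounded stationary density $p^\nu$ with
$$
\|p^\nu-q\|_{L^1}\le\tau^{-1+o(1)},\qquad\max_i\int e^{|x_i|}\,\mathrm dp^\nu\le C.
$$

Hence almost $\tau$ observations cannot distinguish two drifts that differ by order $v_J$ at the node $c_J$. Appendix A proves the lemmas and Theorem 3.2.

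## 5. Estimation

### 5.1. A speed limit for acyclic systems

If two drifts both fit the data, their difference $\mathbf h$ nearly preserves $p$. We therefore ask how fast the flow of $\mathbf h$ can move on average over a long time.

Call $\mathbf h$ *admissible* if it is $\mathcal D$-structured and, for all $j$, $\|h_j\|_{C^s}\le1$ and $h_j(\mathbf x)=0$ whenever $|x_j|\ge2$. A *$\delta$-path* is a Lipschitz curve $\boldsymbol\xi$ with $\operatorname{ess\,sup}\|\dot{\boldsymbol\xi}-\mathbf h(\boldsymbol\xi)\|<\delta$. Fix a node $i$ of depth $\ell\ge1$. For $\delta\in(0,1)$, put $\omega=\delta^{1/r_\ell}$.

**Proposition 5.1.** For admissible $\mathbf h$, every $\delta$-path on $[0,T]$ satisfies
$$
\int_0^Th_i(\boldsymbol\xi(t))^2\,\mathrm dt\le C\omega\,(T+1/\delta).
$$

The link to Khovanskii's theorem is that the solutions of an acyclic polynomial system form a Pfaffian chain. They oscillate a bounded number of times, whatever the coefficients and the length of the time interval. By duality, the proposition yields a test function that works for all densities at once.

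**Lemma 5.2.** For admissible $\mathbf h$ there is a bounded smooth function $\varphi_{\mathbf h}$ with $\|\nabla\varphi_{\mathbf h}\|_\infty\le C\omega\delta^{-2}$, $\|\nabla^2\varphi_{\mathbf h}\|_\infty\le C\omega\delta^{-3}$ and
$$
\mathbf h^T\nabla\varphi_{\mathbf h}-\tfrac\delta2\|\nabla\varphi_{\mathbf h}\|\ge h_i^2-C\omega\qquad\text{on }\mathbb R^d.
$$

### 5.2. The estimator

We first divide the data by $R_n=\log n$. Equation (1) then holds with drift $\kappa R_n^{-s}\mathbf b(R_n\,\cdot)$ and diffusivity $\kappa R_n^{-s-1}\mathbf D(R_n\,\cdot)$, for a small fixed $\kappa$. At the cost of a factor $C(\log n)^s$ in the risk, we may therefore assume
$$
\max_j\|b_j\|_{C^s}\le\kappa,\qquad\mathbf D\preceq\mathbf I,\qquad p\big(\mathbb R^d\setminus[-1,1]^d\big)\le2d/n.\tag{6}
$$

Let $\mathcal F$ be the set of $\mathcal D$-structured fields $\mathbf a$ with $\|a_j\|_{C^s}\le\frac12$ and $a_j=0$ whenever $\|\mathbf x_{\mathrm{Pa}(j)}\|_\infty\ge2$. Differences of such fields are admissible. If $\kappa$ is small, multiplying by cutoffs shows that some element of $\mathcal F$ agrees with $\mathbf b$ on $[-1,1]^d$.

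Put $\delta=n^{-s/(6s+k)}$. By the entropy bound of Kolmogorov and Tikhomirov (1961) for Hölder balls, $\mathcal F$ contains a $\delta/4$-net $\mathcal N$ for the uniform norm with $\log|\mathcal N|\le C\delta^{-k/s}$.

**Definition 5.3.** Set
$$
\mathsf T(\mathbf a,\varphi)=\frac1n\sum_{j=1}^n\Big(\mathbf a^T\nabla\varphi+\tfrac12\langle\mathbf D,\nabla^2\varphi\rangle_F-\tfrac\delta4\|\nabla\varphi\|\Big)(\mathbf x_j).
$$
The estimator $\hat b_i$ is the $i$-th component of a minimizer $\hat{\mathbf a}\in\mathcal N$ of $\max_{\mathbf a'\in\mathcal N}\mathsf T(\mathbf a,\varphi_{\mathbf a-\mathbf a'})$.

Appendix B shows that this estimator attains the rate in Theorem 3.3.

## 6. Discussion and limitations

For guarantees that hold uniformly over bounded diffusivities, depth reduces the exponent geometrically, and the base is exactly $\beta$. The two bounds in Corollary 3.4 differ by a factor that depends on $s$ and $k$ but not on $\ell$. We have not determined that factor.

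The noise in our examples is known and nondegenerate, but it decreases polynomially in $n$. We make no claim about the minimax rate for one fixed, uniformly elliptic diffusivity. The lower bound also concerns particular graphs, and simpler graphs such as paths may be easier. For infinitely smooth drifts, we do not know whether the remaining factor $1/\ell$ in the exponent is necessary.

Finally, our estimator searches an exponentially large net. Whether a practical method, such as the recursive kernel estimator, attains the base $\beta$ remains open.

## Appendix A: Proofs for the lower bound

Call a quantity *negligible* if it is $O(\tau^{-A})$ for every $A$. Our choice of $R$ makes $e^{-\kappa R^2}$ negligible, while $e^R=\tau^{o(1)}$. We also use the following interpolation fact. If $N\ge1$ and the derivatives of order $r$ of a function are $O(AN^r)$ for all $r\le\lceil s\rceil$, then its $C^s$ norm is $O(AN^s)$.

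### A.1. Proof of Lemma 4.1

**Part 1.** We have $v_j\asymp\tau^{-\alpha_j}$ with $\alpha_0=2$. A direct layer leaves the exponent unchanged, and a geared layer maps it by
$$
\alpha\mapsto(\alpha-1/s)\vee(\alpha/\beta).
$$
The first option is strictly larger only if $\alpha>\frac12+\frac1s$. Such a step lowers $\alpha$ by $1/s$ and leaves it above $\frac12$, so there are at most $3s/2$ such steps. Therefore $0<\alpha_J\le2\beta^{3s/2-J_*}\le2e^3\beta^{-J_*}$.

**Part 2.** In the variable $t=N_jc$, the map $F_{j\mu}$ becomes
$$
t\mapsto t+v_jN_j^2\,\Gamma_\mu'(t)\,1_{[N_j,2N_j]}(t).
$$
Its first derivative lies in $[0.9,1.1]$ and its higher derivatives are bounded, so its inverse has bounded derivatives too. Hence the $r$-th derivative of $\varepsilon_{j\mu}$ is $O(v_jN_j^{2+r})$, and
$$
\|v_j\varepsilon_{j\mu}\|_{C^s}\le Cv_j^2N_j^{s+2}\le C.
$$
For a direct layer, $\mathbf P_j$ has bounded derivatives because $N_{j-1}=20$. For a geared layer, its derivatives are $O(R)$ on the cube. The claims about $Z_i$ follow from (3), $v_jN_j^2\le C$ and $N_j\le\tau^{1/s}$.

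**Part 3.** Let $\mathcal T$ be the set on which $|Z_i|\le Rw_j$ for every node $i$ of every layer $j$. Its complement has negligible probability under $f$. The function $\nabla\cdot(\mathbf hf)/f$ has $L^2(f)$ norm at most $\tau^C$. By Cauchy–Schwarz, it suffices to bound it on $\mathcal T$. There, all offsets in layers $j\ge1$ are at most $\frac1{10}$ in absolute value. Put $P_{01}=\bar P_{01}=v_0$.

*Step 1: the gates.* We claim that, on $\mathcal T$,
$$
j\ge1,\ G_{j1}\in[\tfrac12,5]\ \Longrightarrow\ (G_{j2},\bar P_{j1},\bar P_{j2})\in\{(1,v_j,0),(0,-v_j,0)\}\ \text{ and }\ \theta\equiv G_{j2}\text{ near }g_j,\tag{7}
$$
$$
j\ge0,\ c_j\in[1,2]\ \Longrightarrow\ \theta\equiv0\text{ near }g_j,\ \text{ or else }\ \theta\equiv1\text{ near }g_j\text{ and }\bar P_{j1}=v_j.\tag{8}
$$
Statement (8) holds for $j=0$. If it holds for $j-1$, then $(\mathbf G_j,\bar{\mathbf P}_j)=(\boldsymbol\Gamma(t),v_j\boldsymbol\Gamma'(t))$ with $t=0$ or $t=N_{j-1}c_{j-1}$. Now (2) and $|g_j-G_{j2}|\le\frac1{10}$ give (7) for $j$. This implies (8) for $j$, since $|c_j-G_{j1}|\le\frac1{10}$.

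*Step 2: the transmitted velocities.* Let $E_j=Rw_{j-1}$ if layer $j$ is geared, and $E_j=0$ otherwise. We claim
$$
\|\mathbf P_j-\bar{\mathbf P}_j\|\le CE_j.\tag{9}
$$
Let layer $j+1$ be geared. Since $\theta(3-c)\psi_{j\mu}(c)=\psi_{j\mu}(c)$,
$$
P_{j+1,\mu}-\bar P_{j+1,\mu}=\theta(g_j)\,\theta(3-c_j)\,\big(u_{j\mu}-F(c_j)\big).
$$
Suppose the prefactor is nonzero, so that $c_j<\frac{11}4$. The number
$$
\tilde c=G_{j2}K^+(u_{j\mu})+(1-G_{j2})K^-(u_{j\mu})
$$
satisfies $|\tilde c-c_j|\le2Rw_j\le\frac15$. If $c_j\ge\frac35$, then $G_{j2}=1$ by (7) and $\tilde c<3$, so (3) gives $u_{j\mu}=F(\tilde c)$. If $c_j<\frac35$, then $\tilde c<1$, so (3) gives $u_{j\mu}=\tilde c=F(\tilde c)$. As $F$ is $1.1$-Lipschitz, (9) follows.

*Step 3: the offsets are almost conserved.* By (8) and (9),
$$
(\mathbf h^T\nabla)\mathbf G_j=\theta(g_{j-1})\boldsymbol\Lambda_{j-1}'(c_{j-1})P_{j-1,1}=\bar{\mathbf P}_j+O(N_{j-1}E_{j-1}).
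$$
If $E_j\ne0$, then $E_j=R\tau^{-2}w_j$. If $E_{j-1}\ne0$, then $E_{j-1}=R\tau^{-4}w_j$. Thus both $\mathbf P_j$ and $(\mathbf h^T\nabla)\mathbf G_j$ differ from $\bar{\mathbf P}_j$ by $O(R\tau^{-2}w_j)$, and these differences depend only on earlier layers.

Put $H_i=\mathbf h^T\nabla Z_i$. We claim that, for $i$ in layer $j\ge1$,
$$
|H_i|\le CR\tau^{-2}w_j,\qquad|\partial_iH_i|\le CR\tau^{-2}w_jN_j\le CR\tau^{-2}.\tag{10}
$$
This is immediate for $c_j$ and $g_j$. For a twin $u$, replacing both $\mathbf P_j$ and $(\mathbf h^T\nabla)\mathbf G_j$ by $\bar{\mathbf P}_j$ turns $H_u$ into
$$
\bar H=\Big(\frac{G_{j2}}{1+\varepsilon(u)}+\frac{1-G_{j2}}{1-\varepsilon(u)}\Big)\big(\bar P_{j1}+v_j\varepsilon(u)\big)+(K^+-K^-)(u)\,\bar P_{j2}-\bar P_{j1}.
$$
The replacement errors are multiplied by bounded functions whose $u$-derivatives are $O(N_j)$. So it suffices to show that $\bar H=0$ on $\mathcal T$. If $G_{j1}\in[\frac12,5]$, insert either alternative in (7). Otherwise, $|u-G_{j1}|\le\frac29+\frac1{10}<\frac12$ forces $u\notin[1,4]$. Then $\varepsilon(u)=0$ and $K^+(u)=K^-(u)$, so again $\bar H=0$.

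*Step 4: the divergence.* In the coordinates $\mathbf Z$, the field has components $H_i$ and the density is a product of Gaussians. Varying $Z_i$ alone leaves earlier layers fixed. Writing $j(i)$ for the layer of $i$, we obtain
$$
\frac{\nabla\cdot(\mathbf hf)}f=\sum_i\Big(\frac{\partial_iH_i}{\partial_iZ_i}-\frac{H_iZ_i}{w_{j(i)}^2}\Big).
$$
The term for $c_0$ is $-v_0c_0$. By (10), the sum is $O(R^2\tau^{-2})$ on $\mathcal T$.

**Part 4.** We show by induction that the law of $c_j$, restricted to the event $\theta(g_j)=1$, has density at least $\kappa$ on $[1,2]$. This is clear for $j=0$.

Assume it for $j$. As $c_j$ ranges over $[1,2]$, the argument $N_jc_j$ covers a whole number of periods. By (2), the law of $G_{j+1,1}$ restricted to $G_{j+1,2}=1$ dominates $\kappa/20$ times Lebesgue measure on $[\frac12,5]$. The offsets of $c_{j+1}$ and $g_{j+1}$ are independent of $\mathbf G_{j+1}$, and both lie in $[-\frac1{10},\frac1{10}]$ with probability at least $\frac12$. This gives the claim for $j+1$ with constant $\kappa/40$.

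On $\mathcal T\cap\{c_J\in[1,2],\,\theta(g_J)=1\}$, statements (8) and (9) give $h_{c_J}=v_J+O(R\tau^{-4})$. Since $v_J\ge\tau^{-2}$, the proof is complete. ∎

### A.2. The rescaled clock

For the linear clock, put $A_r(t)=\tau^{m-r}a_r(\tau t)$ for $1\le r\le m$, $A_{m+1}(t)=y(\tau t)$ and $A_0=0$. Then
$$
\mathrm dA_r=(A_{r-1}-A_r)\,\mathrm dt+\sqrt2\,\epsilon_r\,\mathrm dW_r,\qquad\epsilon_1=1,\quad\epsilon_r\le1/\tau\ \ (r\ge2),\tag{11}
$$
with independent standard Brownian motions $W_r$. As $\tau\to\infty$, the stationary covariance of (11) converges to that of the system with noise only in the first coordinate. The limit is positive definite because this system is controllable. Hence the clock coordinates have bounded variances under $\pi$, and
$$
\int|\partial_y\pi|\le C,\qquad\pi(y\ge J+2)\ge\kappa.\tag{12}
$$
Since $|z_i|\le|U_i|+C$, all coordinates of $\mathbf x$ have uniformly sub-Gaussian tails under $q$.

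### A.3. Proof of Lemma 4.2

For $y\le1$ we have $V_i=z_iS_j'/S_j$. On $[-R-4,R+4]^d$, its derivatives are $\tau^{o(1)}$, and so are those of $\sigma^2z_i/S_j^2$. For $y\ge1$,
$$
V_i=-\frac{\theta'(y-j)\,(Z_i-z_i)}{1-\theta(y-j)+\theta(y-j)\,\partial_iZ_i}.
$$
By Lemma 4.1(2), this has $C^s$ norm $O(\tau)$, which is cancelled by the factor $1/\tau$ in $\tilde b_y$. Together with the bound on $\mathbf h$, this gives $M\le\tau^{o(1)}$ and the first claim.

For the second claim, we show that $(\partial_y+\mathbf V^T\nabla_{\mathbf z})U_i=0$. By definition, $\partial_yU_i+V_i\partial_iU_i=0$. For $i$ in layer $j\ge1$, the only other variables in $U_i$ belong to layer $j-1$. They enter only when $y>j$, and there $\mathbf V$ vanishes on layer $j-1$. Thus the flow of $\mathbf V$ in the parameter $y$ preserves $\mathbf U$, and
$$
\partial_yf_y+\nabla_{\mathbf z}\cdot(\mathbf Vf_y)=0.
$$
On $[-R,R]^d$ we have $\mathbf b^\nu=\tilde{\mathbf b}^\nu$. Using the last identity and the stationarity of $\pi$, we find there
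$$
\begin{aligned}
\mathcal L_\nu^*q={}&\sigma^2\big(2\,\partial_y\pi\,\partial_yf_y+\pi\,\partial_y^2f_y\big)+\sigma^2\pi\sum_i\partial_i\Big(\partial_if_y+\frac{z_if_y}{S_{j(i)}^2}\Big)\\
&-\nu\,\pi\,\theta(y-J-1)\,\nabla_{\mathbf z}\cdot(\mathbf hf),
\end{aligned}\tag{13}
$$
where the sum runs over the nodes in the layers. The last term has $L^1$ norm at most $\tau^{-2+o(1)}$ by Lemma 4.1(3).

For $y\le1$, the density $f_y$ is a product of $N(0,S_j^2)$ densities. The sum in (13) then vanishes, and $\int|\partial_y^rf_y|\,\mathrm d\mathbf z\le C\log^r\tau$ for $r=1,2$.

For $y\ge1$, put $w=\tau^{-2B}\le\min_jw_j$. The first and second derivatives of $U_i$ and $\log\partial_iU_i$ are $O(\tau/w)$, hence $O(w^{-2})$. So any derivative of $f_y$ of order $r\le2$ in $(y,\mathbf z)$ is bounded by $Cw^{-2r}(1+\|\mathbf U\|)^rf_y$.

By (12) and $\sigma\le w^3$, the first line of (13) therefore has $L^1$ norm at most $C\sigma^2w^{-4}\le C\tau^{-2}$.

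Finally, the complement of $[-R,R]^d$ has negligible $q$-probability, and $\|\mathcal L_\nu^*q/q\|_{L^2(q)}\le\tau^C$. Its contribution is negligible by Cauchy–Schwarz. ∎

### A.4. Proof of Lemma 4.3

*Step 1: confinement.* By (5), $\mathrm{sign}(x_i)\,b_i^\nu\le-1$ whenever $|x_i|\ge R+1$. Start the process at $0$. If $|x_i(t)|>R+1+r$, then the noise accumulated since the last visit to $\pm(R+1)$ exceeds $r$ plus the elapsed time. Since $\sup_{t\ge0}(\sqrt2\sigma_iW(t)-t)$ is exponential with mean $\sigma_i^2\le1/\tau$,
$$
\Pr\big(|x_i(t)|>R+1+r\big)\le2e^{-r\tau}\qquad(r,t\ge0).\tag{14}
$$
The Krylov–Bogolyubov theorem gives a stationary law $p^\nu$ that also satisfies (14). It has a smooth, positive, bounded density, since the noise is constant and nondegenerate and the drift is bounded with bounded derivatives.

Put $L=\lceil\log^2\tau\rceil$, $T=\tau L^2+1$ and $Q=[-R-3,R+3]^d$. A process started in $[-R-2,R+2]^d$ can leave $Q$ before time $T$ only if some noise coordinate changes by at least $1+t_2-t_1$ between two times $t_1<t_2\le T$. That coordinate must then oscillate by at least $\frac12$ on some unit interval, which has negligible probability.

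*Step 2: coupling.* Drive two solutions by the same Brownian motion, with $\mathbf x(0)\sim q$ and $\mathbf x'(0)\sim p^\nu$. Outside an event of negligible probability, both remain in $Q$ until time $T$. We may also assume that the clock of $\mathbf x$ coincides with the stationary linear clock until then. Indeed, by (11), Gaussian concentration for suprema and a union bound, the latter leaves $[-R,R]^{m+1}$ with probability at most $CL^2e^{-\kappa R^2}$.

On $Q$, the cutoffs in (5) equal one, and the confining term is nonincreasing in $x_i$. The differences $\Delta_1,\dots,\Delta_{m+1}$ of the two clocks therefore satisfy
$$
\frac{\mathrm d}{\mathrm dt}|\Delta_r|\le|\Delta_{r-1}|-|\Delta_r|/\tau,\qquad\Delta_0=0.
$$
It follows that $|\Delta_r(t)|\le CR(1+t)^me^{-t/\tau}\le\tau^Ce^{-L}$ for $t\in[\tau L,T]$.

Now split the rescaled time interval $[L,L^2]$ into $L-1$ blocks of length $L$. During the last unit of a block, the solution of (11) is a negligible term plus a copy of the solution started from zero at the beginning of the block. These copies are independent.

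Each copy has its last coordinate below $-1$ throughout that unit with probability at least $\kappa$. To see this, note that this coordinate stays below a constant $C$ on that unit with probability at least $\frac12$. Adding a sufficiently negative fixed drift to $W_1$ during the last two units lowers it there by at least $C+1$. The Cameron–Martin theorem gives the claim.

Since $(1-\kappa)^{L-1}$ is negligible, we may assume that $y\le0$ and $y'\le0$ throughout some interval of length $\tau$ in $[\tau L,T-1]$. On that interval, the drift (4) equals $-z_i$, so the two layer vectors approach each other by a factor $e^{-\tau}$. Thus, except with negligible probability, $\|\mathbf x-\mathbf x'\|$ drops below $\eta=e^{-L/2}$ by time $T-1$.

*Step 3: total variation.* Let $\mathbf y(t)$ be any solution and let $\|\mathbf e\|\le\eta$. On $[0,1]$, the process $\mathbf y(t)+(1-t)\mathbf e$ starts at $\mathbf y(0)+\mathbf e$, ends at $\mathbf y(1)$, and solves the same equation with an additional drift of size at most $\tau^{o(1)}\eta$. By Girsanov's theorem and Pinsker's inequality, the time-one laws from two points at distance at most $\eta$ differ in total variation by at most $\tau^{o(1)}\eta/\sigma$. This is negligible.

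Let $q_T$ be the law of $\mathbf x(T)$. The strong Markov property at the first time when $\|\mathbf x-\mathbf x'\|\le\eta$ shows that $\|q_T-p^\nu\|_{L^1}$ is negligible. On the other hand, the forward semigroup contracts $L^1$, so Duhamel's formula and Lemma 4.2 give
$$
\|q_T-q\|_{L^1}\le T\,\|\mathcal L_\nu^*q\|_{L^1}\le\tau^{-1+o(1)}.
$$
This proves the first bound. By (14), the second follows from
$$
\int e^{|x_i|}\,\mathrm dp^\nu\le\int e^{|x_i|}\,\mathrm dq+e^{R+2}\|p^\nu-q\|_{L^1}+o(1)\le C.\qquad∎
$$

### A.5. Proof of Theorem 3.2

First let $s\ge2$. Take $i=c_J$ and $\tau=n^{1.01}$. By Lemma 4.3, the total variation distance between the laws of $n$ observations from $p^0$ and from $p^1$ tends to zero. By Lemma 4.1(4), (12) and Lemma 4.3,
$$
\|b_i^1-b_i^0\|_{L^2(p^0\wedge p^1)}\ge\kappa v_J.
$$
Every function $\hat b_i$ thus satisfies $\sum_\nu\|\hat b_i-b_i^\nu\|_{L^2(p^\nu)}\ge\kappa v_J$. Integrating against the minimum of the two sample laws, as in Le Cam's two-point method, shows that every estimator has risk at least $\kappa v_J/4$ under one hypothesis.

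It remains to normalize. Divide all coordinates by a large constant. By Jensen's inequality, this reduces the exponential moments to at most $2$. Then multiply both drifts and the diffusivity by a common factor $\tau^{-o(1)}$. This preserves (1) and achieves $\|b_j^\nu\|_{C^s}\le1$ and $\mathbf D\preceq\mathbf I$. Both models now lie in the same class $\mathcal P(\mathcal D,s,\mathbf D)$. Since $1.01\cdot2e^3<41$, Lemma 4.1(1) bounds the risk below by
$$
\tau^{-o(1)}v_J\ge n^{-41\beta^{-J_*}}\qquad\text{for large }n.
$$

For (a), take $m=1$, $J=\ell-2$ and $B=J+1$. Only layer $1$ is direct, so $J_*=\ell-3$.

For (b), take $B=\lceil\sqrt\ell\,\rceil$, $m=6B+1$ and $J=\ell-m-1\ge1$. The noise is isotropic. At most $2\sqrt\ell+1$ layers are direct, so $J_*\ge\ell-8\sqrt\ell-9$.

For $1\le s<2$, use the construction for $s=2$. It has the same $\beta$, and $\|\cdot\|_{C^s}\le C\|\cdot\|_{C^2}$. ∎

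## Appendix B: Proofs for the estimation section

### B.1. Proof of Proposition 5.1

For $0\le j<\ell$, put $\omega_j=\omega^{\beta^{\ell-1-j}}$. By the definition of $r_\ell$,
$$
\omega_{\ell-1}=\omega,\qquad\omega_{j-1}=\omega_j^\beta,\qquad\delta\le\omega_j^{j+1}.\tag{15}
$$
By splitting time, it suffices to prove $\int_0^Th_i(\boldsymbol\xi)^2\,\mathrm dt\le C\omega/\omega_0$ for $T\le1/\omega_0$. Then $\delta T\le1$. Since $h_u$ vanishes for $|x_u|\ge2$, the range of each coordinate $\xi_u$ has length at most $5$. Write $L_u=\int_0^T|\dot\xi_u|\,\mathrm dt$.

The function $\Phi_u(\mathbf x)=\int_{-2}^{x_u}h_u(\mathbf x_{\mathrm{pa}(u)},c)\,\mathrm dc$ is bounded and Lipschitz, and $\partial_u\Phi_u=h_u$. Hence, almost everywhere,
$$
\frac{\mathrm d}{\mathrm dt}\Phi_u(\boldsymbol\xi)\ge h_u(\boldsymbol\xi)^2-\delta-C\sum_{w\in\mathrm{pa}(u)}|\dot\xi_w|.
$$
Integration gives
$$
\int_0^Th_u(\boldsymbol\xi)^2\,\mathrm dt\le C+C\sum_{w\in\mathrm{pa}(u)}L_w.\tag{16}
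$$
The proposition therefore follows from
$$
L_u\le C\,\omega_{d_u}/\omega_0\qquad\text{whenever }d_u<\ell.\tag{17}
$$

We prove (17) by induction on the depth. For a root, Lemma C.1 with $K=1$ and $\eta=0$ gives $L_u\le7$. Now let $d_u=j\ge1$. If $s\le2$, then $\beta=2$, and (16) and Cauchy–Schwarz give
$$
L_u\le1+C\sqrt{\omega_{j-1}}/\omega_0\le C\omega_j/\omega_0.
$$

Let $s>2$. By the induction hypothesis, we can split $[0,T]$ into at most $C\omega_j/\omega_0$ intervals $I$ such that $|I|\le1/\omega_j$ and, for every ancestor $w$ of $u$ with depth $j-m$,
$$
\int_I|\dot\xi_w|\,\mathrm dt\le\frac{\omega_{j-m}}{\omega_j}=\omega_j^{\beta^m-1}\le\omega_j^{2m/s}.\tag{18}
$$
The last step is Bernoulli's inequality. It remains to show that $\int_I|\dot\xi_u|\,\mathrm dt\le C$ for each $I$.

We claim that each ancestor $w$ of depth $j-m$ satisfies
$$
|\xi_w-\zeta_w|\le C\omega_j^m\quad\text{on }I,\tag{19}
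$$
for a function $\zeta_w$ that is piecewise $C$-Pfaffian in the sense of Appendix C. Proceed through the ancestors in topological order. Let $\Pi_w$ be the Taylor polynomial of $h_w$ of degree $\lceil s\rceil-1$ at a point of $\boldsymbol\xi(I)$. By (18), its error along the path is $O(\omega_j^{2m})$. Replacing the proper parents of $w$ by their approximations changes its value by $O(\omega_j^{m+1})$. Since $1\le m\le j$, (15) yields
$$
\big|\dot\xi_w-\Pi_w(\boldsymbol\zeta_{\mathrm{pa}(w)}(t),\xi_w)\big|\le\delta+C\omega_j^{2m}+C\omega_j^{m+1}\le C\omega_j^{m+1}.
$$
Lemma C.2 and $|I|\le1/\omega_j$ now give (19).

Finally, fix a level $c$ and expand $h_u(\cdot,c)$ in the proper parents of $u$. By (18) and (19), the function $g(t,c)=h_u(\boldsymbol\xi_{\mathrm{pa}(u)}(t),c)$ is within $C\omega_j$ of a piecewise $C$-Pfaffian function of $t\in I$. By Khovanskii's theorem, $I$ splits into at most $C$ intervals, on each of which $g(\cdot,c)\ge-C\omega_j$ or $g(\cdot,c)\le C\omega_j$. The constants do not depend on $c$. Lemma C.1 gives
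$$
\int_I|\dot\xi_u|\,\mathrm dt\le C+C\omega_j|I|\le C.\qquad∎
$$

### B.2. Proof of Lemma 5.2

Let $C_0$ be the constant in Proposition 5.1. Define
$$
\Psi(\mathbf x)=\sup\int\big(h_i(\boldsymbol\xi)^2-C_0\omega\big)\,\mathrm dt,
$$
where the supremum runs over all $\delta$-paths of any duration, including zero, that end at $\mathbf x$. Then $0\le\Psi\le C_0\omega/\delta$. Small translates of a $\delta$-path are $\delta$-paths, so $\Psi$ is lower semicontinuous and hence measurable.

Choose $\epsilon=\kappa\delta$ such that $\|\mathbf x'-\mathbf x\|\le2\epsilon$ implies $\|\mathbf h(\mathbf x')-\mathbf h(\mathbf x)\|\le\delta/4$ and $|h_i(\mathbf x')^2-h_i(\mathbf x)^2|\le\delta$. Let $\varphi_{\mathbf h}$ be the convolution of $\Psi$ with a standard mollifier of radius $\epsilon$. The derivative bounds follow.

Let $\|\mathbf v-\mathbf h(\mathbf x)\|\le\delta/2$ and $\|\mathbf y\|\le\epsilon$. For small $t>0$, the segment from $\mathbf x-\mathbf y$ with velocity $\mathbf v$ and duration $t$ is a $\delta$-path. Appending it to paths that end at $\mathbf x-\mathbf y$ gives
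$$
\Psi(\mathbf x-\mathbf y+t\mathbf v)-\Psi(\mathbf x-\mathbf y)\ge t\,\big(h_i(\mathbf x)^2-\delta-C_0\omega\big).
$$
Average over $\mathbf y$, divide by $t$ and let $t\downarrow0$. Since $\delta\le\omega$, we obtain $\mathbf v^T\nabla\varphi_{\mathbf h}(\mathbf x)\ge h_i(\mathbf x)^2-C\omega$. Minimizing over $\mathbf v$ proves the lemma. ∎

### B.3. Proof of Theorem 3.3

We work under (6). As $\mathbf b$ and $\mathbf D$ are bounded, a cutoff argument extends (1) to the functions $\varphi_{\mathbf h}$. For these,
$$
\mathrm E\,\mathsf T(\mathbf a,\varphi)=\int\Big((\mathbf a-\mathbf b)^T\nabla\varphi-\tfrac\delta4\|\nabla\varphi\|\Big)\,\mathrm dp.
$$
Choose $\mathbf a^*\in\mathcal N$ with $\|\mathbf a^*-\mathbf b\|\le\delta/4$ on $[-1,1]^d$. The complement of this cube contributes at most $C\omega\delta^{-2}/n\le C\omega$ to the integrals. Using Lemma 5.2 for the second inequality, we obtain for all $\mathbf a\in\mathcal N$
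$$
\mathrm E\,\mathsf T(\mathbf a^*,\varphi_{\mathbf a^*-\mathbf a})\le C\omega,\qquad\mathrm E\,\mathsf T(\mathbf a,\varphi_{\mathbf a-\mathbf a^*})\ge\|a_i-a_i^*\|_{L^2(p)}^2-C\omega.
$$
Let $\Xi$ be the largest absolute deviation of the $|\mathcal N|^2$ statistics $\mathsf T(\mathbf a,\varphi_{\mathbf a-\mathbf a'})$ from their means. The definition of $\hat{\mathbf a}$ gives
$$
\|\hat b_i-a_i^*\|_{L^2(p)}^2\le C\omega+2\,\Xi.
$$
Each statistic averages $n$ independent terms bounded by $C\omega\delta^{-3}$. Hoeffding's maximal inequality and the choice of $\delta$ yield
$$
\mathrm E\,\Xi\le C\omega\delta^{-3}\sqrt{\delta^{-k/s}/n}=C\omega.
$$
Also, $\|a_i^*-b_i\|^2_{L^2(p)}\le\delta^2+C/n\le C\omega$. Thus $\mathrm E\|\hat b_i-b_i\|_{L^2(p)}\le C\omega^{1/2}$. Undoing the rescaling gives the theorem. ∎

## Appendix C: Technical lemmas

**Lemma C.1.** Let $x$ be Lipschitz on a compact interval $I$, with range of length at most $5$ and $|\dot x-g(t,x)|\le\delta$ almost everywhere. Suppose that, for each $c$, the interval $I$ splits into at most $K$ intervals, on each of which $g(\cdot,c)\ge-\eta$ or $g(\cdot,c)\le\eta$. Then
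$$
\int_I|\dot x|\,\mathrm dt\le5K+2(\eta+\delta)|I|.
$$

*Proof.* The area formula states that $\int\#\{t\in A:x(t)=c\}\,\mathrm dc=\int_A|\dot x|\,\mathrm dt$ for measurable $A\subset I$. Hence almost every level $c$ is attained finitely often, and only at times when $\dot x$ exists, is nonzero and satisfies the assumed inequality. Successive crossings of such a level have opposite directions.

Call a time *slow* if $|\dot x|\le\eta+\delta$. On each of the $K$ intervals, either all downward crossings or all upward crossings are slow. So the number of crossings is at most $K$ plus twice the number of slow crossings. Integrate over the range of $x$ and apply the area formula to both counts. ∎

Call a function on a compact interval *$K$-Pfaffian* if it is a polynomial of degree at most $K$ in functions $z_1,\dots,z_K$ that solve a triangular system $\dot z_r=\Pi_r(z_1,\dots,z_r)$ with polynomials $\Pi_r$ of degree at most $K$. All coefficients are unrestricted. Call a function *piecewise $K$-Pfaffian* if it consists of at most $K$ such pieces, with no continuity required. Concatenating triangular systems shows that sums and products stay in this class, with a controlled increase of $K$.

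We use two published results.

- **Khovanskii (1991).** A $K$-Pfaffian function either vanishes identically or has at most $C(K)$ zeros. The theorem is usually stated for nondegenerate zeros. Applying it to small regular values of either sign gives this version.
- **Cylindrical decomposition (Basu et al., 2006, Section 5.1).** For each finite family of polynomials in $(\mathbf z,y)$, there is a finite family of polynomials in $\mathbf z$ with the following property. Over any connected set on which these have constant signs, the distinct real roots in $y$ of the nonzero members of the first family are continuous functions with disjoint graphs. Each member has constant sign on each graph and each band between the graphs. The size and degrees of the second family are bounded in terms of those of the first. Here signs take values in $\{-,0,+\}$.

**Lemma C.2.** Let $P(t,y)$ be a polynomial in $y$ of degree at most $K$ whose coefficients are piecewise $K$-Pfaffian on $I$. Let $x$ be Lipschitz with
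$$
|\dot x-P(t,x)|\le\eta\quad\text{almost everywhere},\tag{20}
$$
where $\eta>0$. Then $x$ is uniformly within $K'\eta|I|$ of a piecewise $K'$-Pfaffian function, where $K'$ depends only on $K$.

*Proof.* We may cut $I$ into a bounded number of pieces. We may also discard sufficiently small neighbourhoods of the cut points, because constants approximate $x$ there.

*Step 1: preparation.* After cutting, the coefficients of $P$ are polynomials in the solution $\mathbf z(t)$ of one triangular system. Write $P_\mu=\partial_y^\mu P$. The functions
$$
P_\mu,\qquad\partial_tP_\mu+(P+\gamma)P_{\mu+1},\qquad1\le\mu\le K,\quad\gamma\in\{0,\pm\eta\},
$$
are polynomials in $(\mathbf z,y)$. By the two quoted results, after boundedly many further cuts we may work on a compact interval over which this family has a cylindrical decomposition.

Let $\rho_1<\dots<\rho_N$, with $N\le K$, be the real roots of $P_1(t,\cdot)$. We take $N=0$ if $P_1$ vanishes identically. In each band between these roots, $P$ is monotone in $y$, in a direction that does not depend on $t$.

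Each root $\rho$ is a simple root of $P_\mu$ for one fixed $\mu$, and is therefore smooth. By implicit differentiation, its defect $\Delta=P(t,\rho)-\dot\rho$ satisfies
$$
\Delta+\gamma=\frac{\partial_tP_\mu+(P+\gamma)P_{\mu+1}}{P_{\mu+1}}(t,\rho).
$$
So each of $\Delta$, $\Delta+\eta$ and $\Delta-\eta$ has constant sign.

Exact solutions of $\dot y=P(t,y)$ are Pfaffian, since this equation extends the triangular system. Each root $\rho$ is a uniform limit of Pfaffian functions of bounded complexity. Indeed, a sufficiently thin tube around $\rho$ is forward invariant for $\dot y=\lambda P_\mu(t,y)$, provided that $|\lambda|$ is large and $\lambda P_{\mu+1}(t,\rho)<0$. It therefore suffices to approximate $x$ by boundedly many pieces, each of which is a root or an exact solution.

*Step 2: between two visits to a root.* Call a root *neutral* if $|\Delta|\le\eta$, so that it satisfies (20) itself. Any other root $\rho$ has $\Delta>\eta$ throughout or $\Delta<-\eta$ throughout. Then $x-\rho$ is strictly monotone near each of its zeros, always in the same direction. So $x$ meets such a root at most once, and it changes sides when it does.

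Suppose that $x$ meets $\rho_j$ at times $t_0<t_1$. Then every root that it meets during $[t_0,t_1]$ is neutral. Put $\rho_{N+1}=\infty$ and, for $j\le l\le N$,
$$
e_l=\big((x\wedge\rho_{l+1})-\rho_l\big)\vee0.
$$
This function vanishes at $t_0$ and $t_1$. If it is not identically zero in between, then $\rho_l$ is neutral. Moreover, $x\wedge\rho_{l+1}$ satisfies (20), because either $\rho_{l+1}$ is neutral or $x$ stays below it. Hence, almost everywhere on $[t_0,t_1]$,
$$
\big|\dot e_l-\big(P(t,\rho_l+e_l)-P(t,\rho_l)\big)\big|\le2\eta.
$$
By monotonicity in the band, either $\dot e_l\le2\eta$ throughout or $\dot e_l\ge-2\eta$ throughout. Integrating from $t_0$ in the first case and from $t_1$ in the second gives $e_l\le2\eta|I|$. Since $(x-\rho_j)\vee0=\sum_{l\ge j}e_l$, and the same argument applies below $\rho_j$,
$$
|x-\rho_j|\le2K\eta|I|\qquad\text{on }[t_0,t_1].
$$

*Step 3: inside a band.* Cut at the first and last visits to each root. On every piece not covered by Step 2, after discarding its ends, $x$ stays in one open band. Reversing time if necessary, assume that $P$ is nonincreasing in $y$ on this band.

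Let $\zeta$ be the exact solution that agrees with $x$ at the left endpoint. As long as $\zeta$ stays in the band, monotonicity gives $|x-\zeta|\le\eta|I|$. In particular, $\zeta$ does not blow up there.

Suppose that $\zeta$ first reaches the boundary at time $t_1$, say at the upper root $\rho$. Then $\Delta(t_1)\ge0$, so $\Delta\ge0$ throughout. For $t\ge t_1$,
$$
\frac{\mathrm d}{\mathrm dt}(\rho-x)\le P(t,\rho)-\Delta-P(t,x)+\eta\le\eta.
$$
Thus $0\le\rho-x\le2\eta|I|$ on the rest of the piece. The lower root is treated symmetrically. Each remaining piece therefore needs at most one exact solution and one root. ∎
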